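\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{Universal consistency and minimax rates for selecting the core
variables in principal components analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The blinding procedure of Gimenez and Giussani selects $d$ out of $p$
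variables that explain the leading principal components nonparametrically.
Its consistency was known, without a rate, under conditions that exclude
Gaussian data. We prove that the procedure, with nearest neighbours tuned by
generalized cross validation, is strongly consistent whenever the second
moment is finite and the components being compared are unique up to sign. We
then construct a version with a finite sample guarantee that allows heavy
tails and $p\gg n$. With $\kappa\in(2,4]$ moments and effective dimension
$D$, its excess error is of order at most
$\{(D+d\log(ep/d))/n\}^{1-2/\kappa}$ plus an explicit approximation term. A
lower bound shows that this is the minimax rate when $p\gtrsim d^2$ and
$d\le D\lesssim d\log p$.
\end{abstract}

\section{Introduction}

A principal component usually involves every variable, which makes it hard to
interpret. One can look for a few representative variables, as in
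\citet{M84}, or make the loadings sparse, as in \citet{ZHT06}. This article
concerns a third approach, in which the components are explained by nonlinear
functions of a few variables. We ask for which distributions the best
variables can be found, and how many observations are needed.

\citet{GG13} introduced this approach, adapting the ``blinding'' idea of
\citet{FJS08}. Every variable outside a set $I$ is replaced by its
conditional expectation given the variables in $I$, and $I$ is chosen so that
the principal components move as little as possible. Their Theorem 2.1 states
that the empirical choice is almost surely optimal for all large $n$. It
assumes finite second moments and nonsingular covariance matrices with $p$
distinct eigenvalues, for both the original and the blinded vectors (H1). It
also assumes that the regression estimates converge uniformly, almost surely
(H2). As they point out, H1 fails for Gaussian data. Moreover, a nearest
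neighbour estimate is a bounded function, so it violates H2 whenever the
regression function is unbounded.

\citet{FGS16} extended blinding to functional data. They too assume that the
blinded sample is strongly consistent. They verify this for nearest
neighbours under a design density bounded above and below, a bounded
Lipschitz regression function, and errors with more than two moments.
Cross-validated nearest neighbour regression was studied by \citet{L84} and
\citet{A19}, under stronger conditions on the errors than a second moment.

The main object to be estimated is the covariance matrix of a conditional
expectation. In sliced inverse regression, where one conditions on a single
variable, \citet{HC92} estimated it from pairs of adjacent observations, and
\citet{T18} obtained entrywise bounds in high dimension. \citet{AC21} used
nearest neighbour statistics for supervised variable selection. Recently,
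\citet{CNB26} estimated the normalized trace of this matrix in fixed
dimension. They proved convergence in probability under more than four
moments, and a rate under exponential tails. For the ordinary covariance
matrix, operator norm bounds that depend only on an effective dimension are
available under four moments \citep{CG17,AZ22}.

We prove three results. Theorem \ref{t:cons} removes H2 and the
nonsingularity conditions from the theorem of \citet{GG13}, and covers the
cross-validated algorithm that they use in practice. Theorem \ref{t:upper}
gives a new estimator of all the blinded covariance matrices at once, with an
operator norm bound under heavy tails, and deduces a finite sample guarantee
for the selected subset. Its constants depend on neither $p$ nor $d$. Theorem
\ref{t:lower} is a lower bound for every selection rule.

Several tools are borrowed. The proof of Theorem \ref{t:cons} uses the cone
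argument of \citet{S77} and, as in \citet{DGKL94}, bounded differences. The
new estimator combines adjacent differences with the ordering of multivariate
data by interlaced digits, used for rank correlations by \citet{C22}, and
with the Gaussian smoothing and PAC-Bayesian method of \citet{CG17}. That
method is formulated for independent summands, and adjacent differences are
dependent. The new ingredient is a distribution-free Bernstein inequality for
sums over adjacent observations (Proposition \ref{p:bern}).

Section 2 contains the definitions and the main results. Section 3 works out
three examples, and Section 4 concludes. All the theorems are proved in the
Appendix.

\section{The method: Definitions and properties}

We first describe the optimal subset in terms of the distribution, and then
two ways of estimating it. Norms are Euclidean for vectors and operator norms
for matrices.

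\subsection{Population version}

Throughout, $X=(X[1],\dots,X[p])$ satisfies $\E\|X\|^2<\infty$ and has
covariance matrix $\Sigma$. Let $\cI_d$ be the family of subsets of
$\{1,\dots,p\}$ with $d$ elements, $1\le d<p$, and let
$X[I]=(X[i])_{i\in I}$. The blinded vector and its covariance matrix are
\[
Y^I=\E(X\mid X[I]),\qquad \Sigma_I=\Cov(Y^I)=\Sigma-\E\Cov(X\mid X[I]).
\]

Fix $1\le q<p$ and weights $p_1,\dots,p_q\ge0$ with sum one. For a symmetric
matrix $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, put
$\gap(A)=\min_{k\le q}(\lambda_k-\lambda_{k+1})$. Let $\cE(A)$ be the set of
orthonormal systems $a=(a_1,\dots,a_q)$ with $Aa_k=\lambda_ka_k$. Since the
sign of a component is arbitrary, we compare systems by
\[
\dist(a,a')^2=\sum_{k=1}^qp_k\min_{\pm}\|a_k\pm a_k'\|^2 .
\]
The function $\dist$ satisfies the triangle inequality and is at most
$\sqrt2$.

Let $h(I)$ and $h_-(I)$ be the maximum and the minimum of $\dist(a,a')^2$
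over $a\in\cE(\Sigma)$ and $a'\in\cE(\Sigma_I)$. Let $\cI_0$ be the family of
minimizers of $h$ over $\cI_d$. The next condition says that the components
being compared are unique up to sign.

\medskip\noindent\textbf{Assumption G.} $\gap(\Sigma)>0$, and
$\gap(\Sigma_I)>0$ for all $I\in\cI_d$.\medskip

Assumption G follows from H1. Under G we have $h=h_-$, and this is the global
objective of \citet{GG13}, with the signs aligned. Their local objective is
the case of a single nonzero weight.

\subsection{Empirical version. Consistency under a second moment}

Let $X_1,X_2,\dots$ be independent copies of $X$. Let $U_1,U_2,\dots$ be
independent uniform variables on $[0,1]$, independent of the data, which
serve to break ties.

For $I\in\cI_d$, distances between the $X_j[I]$ are measured in a norm
$(z^\top A_nz)^{1/2}$. Here $A_n$ is a positive definite function of
$X_1[I],\dots,X_n[I]$ whose condition number is almost surely bounded in $n$.
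This includes the Euclidean distance and, if $\Cov(X[I])$ is nonsingular, the
sample Mahalanobis distance. Rank the indices $l\le n$ by the distance from
$X_l[I]$ to $X_j[I]$, breaking ties by $|U_l-U_j|$. Let $C_j(r)$ consist of
the first $r$ indices, so that $j\in C_j(r)$. The blinded sample is
\[
\hat Y_j^I[i]=X_j[i]\quad(i\in I),\qquad
\hat Y_j^I[i]=\frac1r\sum_{l\in C_j(r)}X_l[i]\quad(i\notin I),
\]
where $r$ may depend on $(i,I)$. Generalized cross validation chooses $r$ to
minimize
\begin{equation}\label{e:gcv}
(1-1/r)^{-2}\,\frac1n\sum_{j=1}^n\big(X_j[i]-\hat Y_j^I[i]\big)^2,
\qquad 2\le r\le n .
\end{equation}

Let $\hat\Sigma$ and $\hat\Sigma_I$ be the empirical covariance matrices of
the original and the blinded samples. Put
$\hat h(I)=\dist(\hat a,\hat a^I)^2$ for any choice of
$\hat a\in\cE(\hat\Sigma)$ and $\hat a^I\in\cE(\hat\Sigma_I)$. Let $\hat I_n$
minimize $\hat h$ over $\cI_d$.

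\begin{thm}\label{t:cons}
Let $\E\|X\|^2<\infty$. Suppose that each blinded coordinate is computed in
one of the following ways:
\begin{itemize}
\item[(a)] by a regression estimate that converges uniformly almost surely;
\item[(b)] by nearest neighbours, with a possibly random $r=r_n$ such that
$r_n\to\infty$ and $r_n/n\to0$ almost surely;
\item[(c)] by nearest neighbours, with $r$ any minimizer of \eqref{e:gcv}.
\end{itemize}
Then, with probability one, $\hat\Sigma_I\to\Sigma_I$ for every $I\in\cI_d$,
and $h_-(\hat I_n)\le\min_{I\in\cI_d}h(I)$ for all large $n$. In particular,
under Assumption G, almost surely $\hat I_n\in\cI_0$ for all large $n$.
\end{thm}

Case (a) contains the theorem of \citet{GG13}. Cases (b) and (c) require no
density, smoothness or boundedness.

\subsection{Empirical version. Optimal rates for the selected subset}

To obtain sharp rates we estimate $\Sigma-\Sigma_I$ directly, without
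estimating a regression function. Let $n\ge3$.

Fix a strictly increasing $\varphi:\R\to(0,1)$. For $z\in\R^d$, let $\pi(z)$
be the number whose binary expansion lists the first digits of
$\varphi(z_1),\dots,\varphi(z_d)$, then their second digits, and so on. We
use terminating expansions when there is a choice. The map $\pi$ is Borel,
injective and strictly increasing in each coordinate.

Given $I$, sort the sample by $\pi(X_j[I])$, breaking ties by $U_j$. Let
$j^+$ be the index that follows $j$, the last being followed by the first.
For $I=\emptyset$, sort by $U_j$ alone. Let $Q_I$ be the projection that sets
the coordinates in $I$ to zero, and put $\Delta_j=Q_I(X_{j^+}-X_j)$. For
parameters $M,\beta>0$ define
\[
S_I(\theta)=\frac1{2n}\sum_{j=1}^n
\min\{\langle\theta,\Delta_j\rangle^2,M\},\qquad
F_I(u)=\int S_I\,d\nu_u-\int S_I\,d\nu_0,
\]
where $\nu_u$ is the normal law $N(u,\beta^{-1}\mathrm{Id})$ on $\R^p$. Let
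$\tilde R_I$ be the symmetric matrix $A$ that minimizes
$\sup_{\|u\|=1}|u^\top Au-F_I(u)|$. If there are several, take the one of
least Frobenius norm. Our estimates are
\[
\tilde\Sigma=\tilde R_\emptyset,\qquad
\tilde\Sigma_I=\tilde R_\emptyset-\tilde R_I .
\]
Define $\tilde h$ from these matrices in the same way as $\hat h$. Given
$\delta\ge0$, let $\tilde I_n$ minimize $\tilde h$ among the $I\in\cI_d$ with
$\gap(\tilde\Sigma_I)\ge\delta/2$. If there is no such set, $\tilde I_n$ is
arbitrary.

The approximation error is the variation of the regression function between
adjacent observations:
\begin{equation}\label{e:omega}
\omega_n(I)=\|\Omega_I\|,\qquad
\Omega_I=\frac1{2n}\,\E\sum_{j=1}^n(G_{j^+}-G_j)(G_{j^+}-G_j)^\top,\qquad
G_j=Q_I\,\E(X_j\mid X_j[I]).
\end{equation}
It tends to zero for every fixed distribution, as we show in the proof of
Corollary \ref{c:exp}. Example 2 gives a rate. The stochastic error is
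governed by
\[
L=d\log(ep/d)
\]
and by the following condition.

\medskip\noindent\textbf{Assumption M$(\kappa,\sigma,D)$.} With
$\bar X=X-\E X$, we have $\E|\langle u,\bar X\rangle|^\kappa\le\sigma^\kappa$
for all unit vectors $u$, and
$\E\|\bar X\|^\kappa\le(\sigma^2D)^{\kappa/2}$.\medskip

Suppose, for instance, that the $L^\kappa$ norm of every
$\langle u,\bar X\rangle$ is at most $K$ times its $L^2$ norm. By Minkowski's
inequality, Assumption M then holds with $\sigma^2=K^2\|\Sigma\|$ and with
$D$ equal to the effective rank $\tr\Sigma/\|\Sigma\|$.

\begin{thm}\label{t:upper}
There is an absolute constant $C$ with the following property. Assume
M$(\kappa,\sigma,D)$ with $2<\kappa\le4$. Take $\beta\ge\max\{D,L\}$ and
$M=\sigma^2(n/\beta)^{2/\kappa}$, and put
\[
\varepsilon_n=C\sigma^2(\beta/n)^{1-2/\kappa}+\max_{I\in\cI_d}\omega_n(I).
\]
With probability at least $1-e^{-\beta}$,
\begin{equation}\label{e:mat}
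\|\tilde\Sigma-\Sigma\|\le\varepsilon_n\quad\text{and}\quad
\max_{I\in\cI_d}\|\tilde\Sigma_I-\Sigma_I\|\le\varepsilon_n .
\end{equation}
If $\gap(\Sigma)\ge\delta>0$, then on the same event
\begin{equation}\label{e:oracle}
\sqrt{h(\tilde I_n)}\le\sqrt{h(I)}+\frac{18\varepsilon_n}{\delta}
\quad\text{for every $I\in\cI_d$ with $\gap(\Sigma_I)\ge\delta$.}
\end{equation}
\end{thm}

Thus, to compete with the best subset, only $\Sigma$ and one optimal
$\Sigma_I$ need a gap $\delta$. In that case $\tilde I_n$ is exactly optimal
as soon as the two smallest distinct values of $\sqrt h$ differ by more than
$18\varepsilon_n/\delta$. With $\beta=\max\{D,L\}$ and fixed $\sigma,\kappa$,
the stochastic term vanishes whenever $D+L=o(n)$, so $p$ may be almost
exponential in $n$.

The same estimator makes the probability of a wrong selection almost
exponentially small under a second moment alone.

\begin{cor}\label{c:exp}
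Fix a distribution with $\E\|X\|^2<\infty$ that satisfies Assumption G. Let
$\beta_n\to\infty$ and $\beta_n/n\to0$. Use $\beta=\beta_n$,
$M=(n/\beta_n)^{1/2}$ and $\delta=0$. Then
$\PP(\tilde I_n\notin\cI_0)\le e^{-\beta_n}$ for all large $n$.
\end{cor}

Example 3 shows that no rule can do this with $\beta_n$ proportional to $n$.
The last theorem concerns the sharpness of \eqref{e:oracle}.

\begin{thm}\label{t:lower}
There are absolute constants $A_0,c_0,\delta_0>0$ with the following
property. Let $q=1$, $n\ge3$, $2<\kappa\le4$, $p\ge A_0d^2$, $D\ge d$ and
$b\ge n^{2/\kappa-1}$. Let $\mathcal P$ be the class of laws on $\R^p$ that
satisfy M$(\kappa,1,D)$ and, for all $I\in\cI_d$,
\[
\gap(\Sigma)\ge\delta_0,\qquad\gap(\Sigma_I)\ge\delta_0,\qquad
\omega_n(I)\le b .
\]
For every possibly randomized rule $\check I\in\cI_d$ based on $n$
observations, there is a law in $\mathcal P$ under which, with probability at
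least $1/2$,
\[
\sqrt{h(\check I)}-\min_{I\in\cI_d}\sqrt{h(I)}\ \ge\
c_0\min\big\{1,\ (L/n)^{1-2/\kappa}+b\big\}.
\]
\end{thm}

When $d\le D\lesssim L$, Theorem \ref{t:upper} with $\beta=\max\{D,L\}$ and
$\delta=\delta_0$ attains this bound on $\mathcal P$. The minimax excess
error is then of exact order $\min\{1,(L/n)^{1-2/\kappa}+b\}$, jointly in
$n,p,d,\kappa$ and $b$.

\section{Some examples}

\subsection{Example 1}

Let $X$ be Gaussian with $\Sigma$ nonsingular. Then $Y^I$ is an affine
function of $X[I]$, so $\Sigma_I$ has rank $d$ and H1 fails. For nearest
neighbours H2 fails too, unless the omitted variables are independent of
$X[I]$. Theorem \ref{t:cons} applies, and so does Theorem \ref{t:upper} with
$\kappa=4$, $\sigma^2=\sqrt3\|\Sigma\|$ and $D=\tr\Sigma/\|\Sigma\|$.

The second simulated model of \citet{GG13} is Gaussian. Their first contains
$X[1]=V+\epsilon_1$ and $X[2]=|V|+\epsilon_2$, with
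$V,\epsilon_1,\epsilon_2$ independent centred normal variables. Here
$\E(X[2]\mid X[1])\ge|\E(V\mid X[1])|$ is unbounded, and H2 again fails for
nearest neighbours. Theorem \ref{t:cons}(c) covers both models.

\subsection{Example 2}

Suppose that $g(z)=Q_I\E(X\mid X[I]=z)$ satisfies, for some $0<s\le1$,
\[
\|g(z)-g(z')\|\le H\max_{i\le d}|\varphi(z_i)-\varphi(z_i')|^s .
\]
For bounded variables and logistic $\varphi$, this is an ordinary H\"older
condition. Whatever the law of $X[I]$, we have
\[
\omega_n(I)\le4H^2n^{-t},\qquad t=\min\{2s/d,1/2\}.
\]

To see this, apply $\varphi$ to each coordinate, join each point $j$ to
$j^+$, and measure these edges in the maximum norm. The points in a half-open
dyadic cube of side $2^{-l}$ are consecutive in our order. Hence at most
$2^{dl}$ edges are longer than $2^{-l}$, and the $k$-th longest edge has
length at most $2k^{-1/d}$. It follows that
$\omega_n(I)\le(2n)^{-1}4H^2\sum_{k\le n}k^{-t}\le4H^2n^{-t}$.

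If the condition holds for all $I\in\cI_d$, with $d\le4s$, and if $\kappa=4$,
then Theorem \ref{t:upper} gives
\[
\varepsilon_n\lesssim\sigma^2\sqrt{\frac{D+d\log(ep/d)}n}+\frac{H^2}{\sqrt n}.
\]

\subsection{Example 3}

Let $p=2$ and $d=q=1$. Under $P$, let the coordinates be independent and
symmetric, with $|X[1]|=2$ and $P(|X[2]|>t)=t^{-5}$ for $t\ge1$. For
independent coordinates, the optimal variable is the one with the larger
variance. Here the variances are $4$ and $5/3$.

For $t\ge3$, obtain $P_t$ by mixing into the law of $X[2]$, with weight
$5/t^2$, its conditional law given $|X[2]|>t$. Under $P_t$ the second
variance is at least $5$, so $\{2\}$ is optimal. All these laws satisfy G. By
convexity, the Kullback--Leibler divergence satisfies
$\KL(P_t\|P)\le25t^{-2}\log t$.

Let a rule be consistent in probability under every $P_t$, and let $E_n$ be
the event that it selects $\{2\}$. The data processing inequality gives
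\[
P_t^n(E_n)\log\frac1{P^n(E_n)}\le n\KL(P_t\|P)+\log2 .
\]
Letting $n\to\infty$ and then $t\to\infty$, we get
$n^{-1}\log P^n(E_n)\to0$. So the error probability under $P$ is not
exponentially small, and Corollary \ref{c:exp} is sharp in this sense.

\section{Conclusions}

The cross-validated blinding procedure is strongly consistent as soon as the
second moment is finite and the components are identified. A version based on
adjacent differences has finite sample guarantees in high dimension under
heavy tails, and is minimax optimal in the range stated after Theorem
\ref{t:lower}.

The rates are proved for the new estimator only. Its tuning in Theorem
\ref{t:upper} uses $\kappa$, $\sigma$, $D$ and $\delta$, and we have not
studied its computational cost. When $D$ is much larger than $L$, or smaller
than $d$, the upper bound still holds, but we do not claim that it is optimal
for selection.

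\appendix
\section*{Appendix: Proofs of the theorems}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{thm}{0}

\subsection*{Proof of Theorem \ref{t:cons}}

Fix $I$ and $i\notin I$. Put $Z=X[I]$, $V=X[i]$, $m=\E(V\mid Z)$, $e=V-m$ and
$\tau^2=\E e^2$. We use the same letters for the vectors of $n$ sample
values, and write $\langle x,y\rangle_n=n^{-1}\sum_jx_jy_j$, with norm
$\|\cdot\|_n$. For $1\le k<n$, let $W_k$ be the $n\times n$ matrix whose
$(j,l)$ entry is $1/k$ if $l\in C_j(k+1)\setminus\{j\}$, and zero otherwise.

\begin{prop}\label{p:nn}
With probability one,
\begin{equation}\label{e:cross}
\max_{1\le k<n}|\langle e,W_kV-m\rangle_n|\to0,
\end{equation}
and, simultaneously for all sequences of positive integers $k_n=o(n)$,
\begin{equation}\label{e:loss}
\max_{1\le k\le k_n}\big|\,\|W_kV-m\|_n-\tau/\sqrt k\,\big|\to0 .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: the norm of $W_k$.} Cover $\R^d\setminus\{0\}$ by cones in each
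of which all angles, for the inner product $A_n$, are less than $\pi/3$. The
number $\gamma_d$ of cones can be taken to depend only on $d$. If $x,y$ lie
in one cone and $y$ is no longer than $x$, then $x-y$ is strictly shorter
than $x$. So each cone, translated to $Z_l$, contains at most $k$ points
$Z_j$ with $(W_k)_{jl}>0$. The same reasoning, applied to $U_j>U_l$ and to
$U_j<U_l$, gives at most $2k$ such indices with $Z_j=Z_l$. Hence the column
sums of $W_k$ are at most $\gamma=\gamma_d+2$. The row sums equal one, so
Jensen's inequality gives
\begin{equation}\label{e:stone}
\|W_kx\|_n\le\sqrt\gamma\,\|x\|_n\qquad(x\in\R^n).
\end{equation}

\emph{Step 2: functions of $Z$.} We claim that for each square integrable
$f=f(Z)$, almost surely,
\begin{equation}\label{e:bias}
\max_{k\le k_n}\|W_kf-f\|_n\to0\quad\text{for all sequences }k_n=o(n).
\end{equation}
First let $f$ be bounded and Lipschitz. Given $t>0$, take a ball of
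probability at least $1-t$ and divide it into $N$ cells of diameter at most
$t$. Suppose that the cell of $Z_j$ contains more than $k_n$ observations.
Then the first $k_n$ neighbours of $Z_j$ are within Euclidean distance $C't$
of it, where $C'^2$ bounds the condition numbers of the $A_n$. By the strong
law, the proportion of the other indices $j$ is at most $Nk_n/n+t+o(1)$.
Letting $t\to0$ along a sequence proves \eqref{e:bias} for this $f$. Bounded
Lipschitz functions are dense in $L^2$, so the general case follows from
\eqref{e:stone} and the strong law. Only countably many strong laws were
used, and none depends on $(k_n)$.

\emph{Step 3: bounded responses.} Suppose that $|V|\le K$, and put
$v=\E(e^2\mid Z)$. Given $(Z_j,U_j)_{j\le n}$, the matrices $W_k$ are fixed
and the $V_j$ are independent. Since $W_k$ has zero diagonal,
$\langle e,W_kV-m\rangle_n$ has conditional mean zero. The conditional mean
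of $\|W_ke\|_n^2$ is $(kn)^{-1}\sum_j(W_kv)_j$.

By the bound on the column sums, changing one $V_l$ changes either statistic
by at most $8K^2\gamma/n$. McDiarmid's inequality bounds the probability of a
deviation $t$ from the conditional mean by
$2\exp\{-nt^2/(32K^4\gamma^2)\}$. This is summable over $k<n$ and $n$, so
both deviations tend to zero almost surely, uniformly in $k$. This proves
\eqref{e:cross}. Applying \eqref{e:bias} to $v$, we also get
$\max_{k\le k_n}|\,\|W_ke\|_n^2-\tau^2/k|\to0$. Applying it to $m$ then gives
\eqref{e:loss}.

\emph{Step 4: truncation.} For an integer $K$, let $V'$ be $V$ truncated to
$[-K,K]$, with corresponding $m',e',\tau'$. Put
$t_K=\{\E(V-V')^2\}^{1/2}$. The $L^2$ norms of $m-m'$ and $e-e'$, and the
difference $|\tau-\tau'|$, are at most $t_K$. By \eqref{e:stone}, the
Cauchy--Schwarz inequality and the strong law, replacing $V$ by $V'$ changes
the upper limits in \eqref{e:cross} and \eqref{e:loss} by at most $C''t_K$.
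Here $C''$ depends only on $\gamma$ and $\E V^2$. Let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of the theorem]
Work on a probability one event on which the limits used below hold. Let
$\hat V=(\hat Y_j^I[i])_{j\le n}$. We first show that
\begin{equation}\label{e:emp}
\|\hat V-m\|_n\to0 .
\end{equation}
This is immediate in case (a). For nearest neighbours, with $k=r-1$, we have
$\hat V=V/r+(1-1/r)W_kV$. Therefore
\begin{equation}\label{e:self}
\|\hat V-m\|_n\le\|e\|_n/r+\|W_kV-m\|_n ,
\end{equation}
and case (b) follows from \eqref{e:loss}.

In case (c), the same formula for $\hat V$ shows that \eqref{e:gcv} equals
the leave-one-out criterion (see also \citealp{K24}), namely
\[
\|V-W_kV\|_n^2=\|e\|_n^2-2\langle e,W_kV-m\rangle_n+\|W_kV-m\|_n^2 .
\]
Compare a minimizer $\hat k$ with $k=\lfloor\sqrt n\rfloor$. Proposition
\ref{p:nn} gives $\|W_{\hat k}V-m\|_n\to0$. If $\tau>0$, then \eqref{e:loss}
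forces $\hat k\to\infty$. If $\tau=0$, then $e=0$. In both cases
\eqref{e:self} gives \eqref{e:emp}.

The empirical covariance matrix of the vectors $\E(X_j\mid X_j[I])$ converges
to $\Sigma_I$ by the strong law. As in \citet{GG13}, the Cauchy--Schwarz
inequality and \eqref{e:emp} then give $\hat\Sigma_I\to\Sigma_I$. Also
$\hat\Sigma\to\Sigma$.

If symmetric matrices $B_n$ converge to $B$, every limit point of a sequence
$a^{(n)}\in\cE(B_n)$ belongs to $\cE(B)$. By compactness,
\begin{equation}\label{e:cont}
h_-(I)\le\liminf_n\hat h(I)\le\limsup_n\hat h(I)\le h(I).
\end{equation}
So a set with $h_-(I)>\min h$ is selected only finitely often. Since $\cI_d$
is finite, the theorem follows.
\end{proof}

\subsection*{Proof of Theorem \ref{t:upper} and Corollary \ref{c:exp}}

We use the exponential Efron--Stein inequality of
\citet[Theorem 2]{BLM03}, with their parameter $\theta$ equal to
$1/(2|\lambda|)$. Let $S$ be a bounded function of $n$ independent variables.
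Let $S^{(j)}$ be its value when the $j$-th is replaced by an independent
copy, and let $\E'$ be expectation over the copies. Then, for all real
$\lambda$,
\begin{equation}\label{e:blm}
\E e^{\lambda(S-\E S)}\le\E e^{2\lambda^2\mathcal V},\qquad
\mathcal V=\sum_{j=1}^n\E'(S-S^{(j)})^2 .
\end{equation}

\begin{prop}\label{p:bern}
Let $(T_j,X_j)_{j\le n}$, $n\ge3$, be i.i.d., with $T_j$ uniform on the
circle $\R/\mathbb Z$. The dependence between $T_j$ and $X_j$ is arbitrary.
Let $j^+$ be the index of the next point after $T_j$ on the circle. Let $f$
and $a$ be measurable, with $0\le f(x,y)\le a(x)+a(y)$ and $0\le a\le M$.
Then $S=\sum_jf(X_j,X_{j^+})$ satisfies
\[
\log\E e^{\lambda(S-\E S)}\le288\,\lambda^2n\,\E a(X_1)^2
\qquad\text{for }|\lambda|\le\frac1{16M}.
\]
\end{prop}

\begin{proof}
Write $a_j=a(X_j)$ and $v=\E a_1^2$. Let $j^-$ be the predecessor of $j$, and
let $s_j$ be the length of the arc from $T_j$ to $T_{j^+}$. Put
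\[
H_0=\sum_ja_j^2,\qquad H_+=n\sum_ja_j^2s_j,\qquad H_-=n\sum_ja_j^2s_{j^-}.
\]

\emph{Step 1: the effect of one observation.} Let $S^{-j}$ be the statistic
computed without observation $j$. Then
\[
S-S^{-j}=f(X_{j^-},X_j)+f(X_j,X_{j^+})-f(X_{j^-},X_{j^+}),
\]
so $|S-S^{-j}|\le2a_j+a_{j^-}+a_{j^+}$. Hence
$(S-S^{-j})^2\le4(2a_j^2+a_{j^-}^2+a_{j^+}^2)$, and these bounds sum to
$16H_0$.

The same bound applies to $S^{(j)}-S^{-j}$, with the new observation and its
two neighbours. The predecessor of the new observation is $l\ne j$ with
conditional probability $s_l$, except that this is $s_l+s_j$ for $l=j^-$. So
the $\E'$-mean of $a^2$ at the predecessor is at most $H_+/n+a_{j^-}^2$. At
the successor it is at most $H_-/n+a_{j^+}^2$. Summing over $j$,
\[
\sum_j\E'(S^{(j)}-S^{-j})^2\le8nv+8H_0+4H_++4H_- .
\]
Together, the two bounds give
\begin{equation}\label{e:V}
\mathcal V\le16nv+48H_0+8H_++8H_- .
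\end{equation}

\emph{Step 2: weighted spacings.} We claim that each $H\in\{H_0,H_+,H_-\}$
satisfies
\begin{equation}\label{e:spac}
\E e^{\mu H}\le\exp\Big(\frac{\mu nv}{1-\mu M^2}\Big)
\qquad\text{for }0\le\mu<M^{-2}.
\end{equation}
For $H_0$, use independence and $e^x\le1+x/(1-x)$ on $[0,1)$. By reflection,
it remains to treat $H_+$. Expanding a product gives
\[
e^{\mu H_+}=\sum_{J\subset\{1,\dots,n\}}\ \prod_{j\in J}
\int_0^\infty\mu na_j^2\,e^{\mu na_j^2t_j}\,\ind\{t_j<s_j\}\,dt_j .
\]
Fix $J$ with $k\ge1$ elements, and put $t=\sum_{j\in J}t_j$. If $t_j<s_j$ for
all $j\in J$, then the arcs $(T_j,T_j+t_j]$ are disjoint and contain none of
the other $n-k$ points. Given $(T_j,X_j)_{j\in J}$, this has probability at
most $(1-t)^{n-k}\ind\{t\le1\}$. Bound $a_j^2$ by $M^2$ in the exponents, and
use the independence of the $a_j$. The expectation of the term indexed by $J$
is then at most
\[
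(\mu nv)^k\int_0^1\frac{t^{k-1}}{(k-1)!}(1-t)^{n-k}e^{\mu M^2nt}\,dt
=(\mu nv)^k\,\frac{(n-k)!}{n!}\,\E e^{\mu M^2n\xi_k},
\]
where $\xi_k$ has the Beta$(k,n-k+1)$ law. In terms of rising factorials,
$\E(n\xi_k)^l=n^l(k)_l/(n+1)_l\le(k)_l$. Hence
$\E e^{\mu M^2n\xi_k}\le(1-\mu M^2)^{-k}$. There are $\binom nk$ sets of size
$k$, so
\[
\E e^{\mu H_+}\le\sum_{k=0}^n\frac1{k!}
\Big(\frac{\mu nv}{1-\mu M^2}\Big)^k,
\]
which proves \eqref{e:spac}.

\emph{Step 3.} The last three terms of \eqref{e:V} are $64$ times a convex
combination of $H_0,H_+,H_-$. Use convexity and \eqref{e:spac} with
$\mu=128\lambda^2\le1/(2M^2)$. This gives
$\E e^{2\lambda^2\mathcal V}\le\exp(32\lambda^2nv+256\lambda^2nv)$, and
\eqref{e:blm} completes the proof.
\end{proof}

Our ordering has the form required by Proposition \ref{p:bern}. Let $\Phi$ be
the distribution function of $\pi_j=\pi(X_j[I])$, and put
\[
T_j=\Phi(\pi_j-)+U_j\{\Phi(\pi_j)-\Phi(\pi_j-)\}.
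\]
This distributional transform is uniform on $[0,1]$, and
$\pi_j=\Phi^{-1}(T_j)$ almost surely \citep{R09}. Almost surely, sorting by
$T_j$ gives our order. For $I=\emptyset$, take $T_j=U_j$.

\begin{prop}\label{p:mat}
Let $\E\|X\|^2<\infty$, $\beta\ge L$ and $M>0$. Put
$\psi(w)=\min\{w,w^2/M\}$ and
\[
\eta=10\sup_{I,\ \|u\|\le1}\int
\E\,\psi\big(2\langle\theta,Q_I\bar X\rangle^2\big)\,d\nu_u(\theta)
+\frac{36M\beta}n,
\]
where $I$ ranges over $\cI_d\cup\{\emptyset\}$. With probability at least
$1-e^{-\beta}$, we have $\|\tilde\Sigma-\Sigma\|\le4\eta$ and
$\|\tilde\Sigma_I-\Sigma_I\|\le8\eta+\omega_n(I)$ for all $I\in\cI_d$.
\end{prop}

\begin{proof}
Fix $I\in\cI_d\cup\{\emptyset\}$ and put $e_j=X_j-\E(X_j\mid X_j[I])$. Then
$\Delta_j=G_{j^+}-G_j+e_{j^+}-e_j$. Given $(X_j[I],U_j)_{j\le n}$, the $e_j$
are independent and centred, and $j\mapsto j^+$ is a fixed permutation
without fixed points. Therefore
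\[
R_I:=\frac1{2n}\,\E\sum_j\Delta_j\Delta_j^\top=\Sigma-\Sigma_I+\Omega_I .
\]
In particular $R_\emptyset=\Sigma$.

Put $w_\theta(x)=2\langle\theta,Q_I(x-\E X)\rangle^2$ and
$\Psi(\theta)=\E\psi(w_\theta(X))$. We have
$\langle\theta,\Delta_j\rangle^2\le w_\theta(X_j)+w_\theta(X_{j^+})$, and
$(w-M/2)_+\le\psi(w)$ for $w\ge0$. So the truncation bias satisfies
\begin{equation}\label{e:trunc}
0\le\theta^\top R_I\theta-\E S_I(\theta)
\le\E(w_\theta(X)-M/2)_+\le\Psi(\theta).
\end{equation}

Proposition \ref{p:bern} applies to $2nS_I(\theta)$ with
$a=\min\{w_\theta,M\}$, and $\E a(X)^2\le M\Psi(\theta)$. For
$\lambda=\pm1/(16M)$, define
\[
\Gamma(\theta)=2n\lambda\{S_I(\theta)-\E S_I(\theta)\}
-288\lambda^2nM\Psi(\theta).
\]
Then $\E\int e^{\Gamma}d\nu_0\le1$. By Markov's inequality,
$\log\int e^\Gamma d\nu_0\le4\beta$ except with probability $e^{-4\beta}$. On
that event, Jensen's inequality gives, for all $\|u\|\le1$,
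\[
\int\Gamma\,d\nu_u\le\KL(\nu_u\|\nu_0)+\log\int e^\Gamma d\nu_0
\le\frac{9\beta}2 .
\]
Using both signs of $\lambda$, we obtain
\begin{equation}\label{e:pac}
\Big|\int(S_I-\E S_I)\,d\nu_u\Big|\le9\int\Psi\,d\nu_u+\frac{36M\beta}n
\qquad(\|u\|\le1).
\end{equation}
Since $\binom pd\le e^L$ and $\beta\ge L\ge1$, this holds for all $I$ at
once, except with probability at most $4e^{L-4\beta}\le e^{-\beta}$.

Now $\int\theta^\top R_I\theta\,d\nu_u=u^\top R_Iu+\tr R_I/\beta$, and the
trace cancels when we subtract the case $u=0$. Thus \eqref{e:trunc} and
\eqref{e:pac} give $|F_I(u)-u^\top R_Iu|\le2\eta$ for all unit vectors $u$.
By its definition, $\tilde R_I$ satisfies the same inequality. Hence
$\|\tilde R_I-R_I\|\le4\eta$. Finally,
\[
\tilde\Sigma_I-\Sigma_I
=(\tilde R_\emptyset-R_\emptyset)-(\tilde R_I-R_I)-\Omega_I.\qedhere
\]
\end{proof}

We also need the Davis--Kahan theorem in the form of
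\citet[Corollary 1]{YWS15}. Applied to each component, it gives, for
symmetric matrices $A,A'$ with $\gap(A)>0$,
\begin{equation}\label{e:dk}
\dist(a,a')\le\frac{3\|A-A'\|}{\gap(A)}
\qquad\text{for all }a\in\cE(A),\ a'\in\cE(A').
\end{equation}

\begin{proof}[Proof of the theorem]
Given $X$, the law of $\langle\theta,Q_I\bar X\rangle$ under $\nu_u$ is that
of
\begin{equation}\label{e:law}
\langle Q_Iu,\bar X\rangle+\beta^{-1/2}\|Q_I\bar X\|\,\xi,
\qquad\xi\sim N(0,1).
\end{equation}
Since $\beta\ge D$, the $L^\kappa$ norm of this variable is at most
$(1+3^{1/4})\sigma$. Also $\psi(w)\le w^{\kappa/2}M^{1-\kappa/2}$ for
$2\le\kappa\le4$. So $\eta$ is at most an absolute constant times
\[
\sigma^\kappa M^{1-\kappa/2}+M\beta/n=2\sigma^2(\beta/n)^{1-2/\kappa},
\]
and Proposition \ref{p:mat} gives \eqref{e:mat}.

If $\varepsilon_n>\delta/4$, then \eqref{e:oracle} holds because $h\le2$.
Otherwise, Weyl's inequality shows that $\gap(\Sigma_I)\ge\delta$ implies
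$\gap(\tilde\Sigma_I)\ge\delta/2$. Let $J$ be any set with
$\gap(\tilde\Sigma_J)\ge\delta/2$. Apply \eqref{e:dk} to the pairs
$(\Sigma,\tilde\Sigma)$ and $(\tilde\Sigma_J,\Sigma_J)$. The triangle
inequality gives
\[
\Big|\sqrt{\tilde h(J)}-\sqrt{h(J)}\Big|
\le\frac{3\varepsilon_n}\delta+\frac{6\varepsilon_n}\delta .
\]
Use this with $J=I$ and $J=\tilde I_n$. Since
$\tilde h(\tilde I_n)\le\tilde h(I)$, we obtain \eqref{e:oracle}.
\end{proof}

\begin{proof}[Proof of the corollary]
For large $n$ we have $\beta_n\ge L\ge1$, and \eqref{e:law} is at most
$\|\bar X\|(1+|\xi|)$ in absolute value. The function $\psi$ is increasing,
$M\to\infty$ and $M\beta_n/n\to0$. Dominated convergence gives $\eta\to0$.

Next, $G_j=g(T_j)$ almost surely for a square integrable function $g$,
because $\pi$ is injective. If $g_0$ is $\ell$-Lipschitz on the circle, then
$\sum_js_j^2\le1$ gives
\[
\omega_n(I)\le\tr\Omega_I\le\ell^2/n+4\,\E\|g(T_1)-g_0(T_1)\|^2 .
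\]
Lipschitz functions are dense in $L^2$, so $\omega_n(I)\to0$.

By Assumption G and \eqref{e:dk}, there is a fixed $\varepsilon>0$ such that
$\tilde I_n\in\cI_0$ whenever all the matrix errors are at most
$\varepsilon$. Proposition \ref{p:mat} completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{t:lower}}

Below, $c$ and $C$ are positive absolute constants that may change from line
to line. We shall choose three further absolute constants, in this order: a
large $\Lambda\ge1$, a large $A_0\ge\Lambda^2$, and a small $a\in(0,1/4]$. The
constants in Proposition \ref{p:fam} do not depend on these choices. Put
$\zeta=\Lambda/\sqrt{A_0}\le1$.

We construct laws in which a subset is good if it detects a rare state. Let
$\rho>0$ and $R\ge1$ satisfy $\rho R^\kappa\le a$, and put
$\varepsilon=\rho R^2\le a$. Let $\chi$ take the values $-,0,+$ with
probabilities $1/2$, $1/2-\rho$, $\rho$. Given $J\in\cI_d\cup\{\emptyset\}$,
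let $l_i=\Lambda$ for $i\in J$, and $l_i=1$ otherwise. Let
$B=(B_1,\dots,B_p)$ have independent Bernoulli coordinates, independent of
$\chi$, with $\PP(B_i=0)=e^{-l_i/d}$. Let $v_i=1/\sqrt p$ for odd $i$ and
$v_i=2/\sqrt p$ for even $i$, and put $w=d/\sqrt p\le1$. Define $P_J$ to be
the law of
\begin{equation}\label{e:model}
X=-v\,\ind\{\chi=-\}+Rw\,B\,\ind\{\chi=+\}.
\end{equation}
The probability that $I$ misses the rare state is
\[
z_I=\PP(X[I]=0\mid\chi=+)=\exp\Big(-\frac1d\sum_{i\in I}l_i\Big).
\]

\begin{prop}\label{p:fam}
If $a$ is below an absolute constant, then $P_J$ satisfies M$(\kappa,C,d)$.
Moreover, for all $I\in\cI_d$, the gaps of $\Sigma$ and $\Sigma_I$ are at
least $1/8$, we have $\omega_n(I)\le CR^2/n$, and
\begin{equation}\label{e:two}
\varepsilon(cz_I-C\zeta)\le\sqrt{h(I)}\le C\varepsilon(z_I+\zeta).
\end{equation}
\end{prop}

\begin{proof}
Put $\mu=w\E B$. Then $\|\mu\|^2\le1+d\Lambda^2/p\le2$, and
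$1\le\|v\|\le2$. For a unit vector $u$, the variable
$\langle u,wB-\mu\rangle$ is a sum of independent centred terms bounded by
$|u_i|$. Its fourth moment is therefore at most $3$. Also
$\E\sum_iB_i\le p/d+\Lambda\le2p/d$, which gives $\E\|wB\|^4\le6d^2$. Since
$\rho R^\kappa\le1$, the moment bounds follow.

The vector $Q_IY^I$ has norm at most $CR$. It is constant on each of the
events $\{X[I]=-v[I]\}$, $\{X[I]=0\}$ and $\{X[I]\ge0,\ X[I]\ne0\}$. Since
$\pi$ increases in each coordinate, these events form three consecutive
blocks of the sorted sample. So at most three terms in \eqref{e:omega} are
nonzero, and $\omega_n(I)\le CR^2/n$.

The vector $X[I]$ determines $\chi$ unless $X[I]=0$. Conditioning first on
$(\chi,X[I])$ and then on $X[I]$, we find
\begin{equation}\label{e:resid}
\Sigma-\Sigma_I=\varepsilon\big\{Q_I\diag(w^2\Var B_i)Q_I
+t_I(Q_I\mu)(Q_I\mu)^\top\big\},\qquad
t_I=\frac{z_I(1/2-\rho)}{1/2-\rho+\rho z_I}.
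\end{equation}
Here $z_I/2\le t_I\le z_I$ and $w^2\Var B_i\le\Lambda d/p\le\zeta$. Let
$\mu_0=w(1-e^{-1/d})(1,\dots,1)^\top$, so that $1/2\le\|\mu_0\|\le1$. The
vectors $Q_I\mu$ and $\mu_0$ differ in at most $2d$ coordinates, by at most
$\Lambda/\sqrt p$ in each. Hence
\begin{equation}\label{e:rank}
\|\Sigma-\Sigma_I-\varepsilon t_I\mu_0\mu_0^\top\|\le C\varepsilon\zeta .
\end{equation}

From \eqref{e:model} and $\rho R\le\varepsilon$ we also get
$\|\Sigma-vv^\top/4\|\le C\varepsilon$. For small $a$, it follows that
$\Sigma$ and $\Sigma_I$ have gaps at least $1/8$ and norms at most $2$. The
upper bound in \eqref{e:two} now follows from \eqref{e:dk} and
\eqref{e:rank}.

For the lower bound, let $\alpha$ and $\alpha'$ be leading unit eigenvectors
of $\Sigma$ and $\Sigma_I$. Let $\lambda'=\|\Sigma_I\|$, and let $\Pi$ be the
projection onto $\alpha^\perp$. For either sign,
\[
\Pi(\Sigma_I-\Sigma)\alpha
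=\Pi(\Sigma_I-\lambda'\mathrm{Id})(\alpha\pm\alpha').
\]
Therefore
\[
2\sqrt{h(I)}\ge\|\Pi(\Sigma-\Sigma_I)\alpha\|
\ge\varepsilon t_I\,|\langle\mu_0,\alpha\rangle|\,\|\Pi\mu_0\|
-C\varepsilon\zeta .
\]
The cosine of the angle between $v$ and $\mu_0$ is $(1+f)/\sqrt{1+3f}$, where
$f\in[1/3,1/2]$ is the proportion of even indices. It lies in $[0.9,0.96]$.
By \eqref{e:dk}, $\alpha$ is within $Ca$ of $\pm v/\|v\|$. So
$|\langle\mu_0,\alpha\rangle|\,\|\Pi\mu_0\|\ge c$ for small $a$.
\end{proof}

\begin{proof}[Proof of the theorem]
It suffices to prove the lower bounds $c\min\{1,L/n\}^{1-2/\kappa}$ and
$c\min\{1,b\}$ separately. The laws below satisfy M$(\kappa,C,d)$, have gaps
at least $1/10$, and have $\omega_n(I)\le Cb$. The bounds on $\omega_n$ use
the ordering only through the signs of the coordinates, so they scale
quadratically when $X$ is rescaled. Dividing $X$ by a large absolute constant
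therefore puts these laws in $\mathcal P$, for an absolute $\delta_0$, and
does not change $h$.

\medskip\emph{The stochastic term.} Put $x=\min\{1,L/n\}$, $\rho=ax$ and
$R=x^{-1/\kappa}$. Then $\varepsilon=ax^{1-2/\kappa}$ and
$R^2/n\le n^{2/\kappa-1}\le b$. Under $P_J$ with $J\in\cI_d$, we have
$z_J=e^{-\Lambda}$, while $z_I\ge e^{-(\Lambda+1)/2}$ if $|I\cap J|\le d/2$.
Choose $\Lambda$ large, and then $A_0$ large. By \eqref{e:two},
\begin{equation}\label{e:sep}
\sqrt{h(I)}-\sqrt{h(J)}\ge c\varepsilon
\qquad\text{whenever }|I\cap J|\le d/2 .
\end{equation}

Each $B_i$ is the indicator that a Poisson variable with mean $l_i/d$ is
positive. The data processing inequality therefore gives
\[
\KL(P_J^n\|P_\emptyset^n)\le n\rho(\Lambda\log\Lambda-\Lambda+1)
\le aL\Lambda\log\Lambda .
\]
Let $J$ be uniform on $\cI_d$. The last quantity also bounds the mutual
information between $J$ and the sample. For each fixed $I$, and $A_0\ge16e$,
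\[
\PP(|I\cap J|>d/2)\le2^d(d/p)^{d/2}\le e^{-L/4}.
\]
We now use Fano's argument. Apply the data processing inequality to the event
$\{|\check I\cap J|>d/2\}$, under the joint law of $(J,\check I)$ and under
the product of its marginals. This gives
\[
\PP(|\check I\cap J|>d/2)\le\frac{aL\Lambda\log\Lambda+\log2}{L/4}\le\frac12
\]
for large $A_0$ and small $a$, since $L\ge\log(eA_0)$. So for some $J$,
inequality \eqref{e:sep} applies to $\check I$ with $P_J^n$-probability at
least $1/2$.

\medskip\emph{The approximation term.} We hide the state in the fine digits
of one variable. Let $X^\circ$ be given by \eqref{e:model} with
$J=\emptyset$, $R=1$ and $\rho=\varepsilon=a\min\{1,b\}$. Put $m=8n^2$. Fix
an index $i_0$ and a set $\mathcal A\subset\{1,\dots,2m\}$ with $m$ elements.
Given $(\chi,B)$, draw independent tags $K_1,\dots,K_p$. They are uniform on
$\{1,\dots,2m\}$, except that $K_{i_0}$ is uniform on $\mathcal A$ when
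$\chi=+$, and uniform on its complement when $\chi=0$. For $0<t<w/(2m)$, put
\[
X=X^\circ+t\,(K_1,\dots,K_p)\,\ind\{\chi\ne-\}.
\]
Observing $X[i]$ is equivalent to observing $X^\circ[i]$ and
$K_i\ind\{\chi\ne-\}$.

If $i_0\notin I$, the tags in $I$ are independent of $X^\circ$. As $t\to0$,
the matrices $\Sigma$ and $\Sigma_I$ then converge to those of $X^\circ$, for
which $z_I=e^{-1}$. If $i_0\in I$, then $X[I]$ determines $\chi$, and
$\Sigma-\Sigma_I$ converges to \eqref{e:resid} with $t_I=0$. The proof of the
gap bound and of \eqref{e:two} applies to this limit with $z_I=0$. Take $A_0$
large, and take one value of $t$ small enough for the finitely many choices
of $(i_0,\mathcal A,I)$. Then the moment bounds hold, all gaps are at least
$1/10$, and
\begin{equation}\label{e:sep2}
\sqrt{h(I)}-\min_{I'\in\cI_d}\sqrt{h(I')}\ge c\varepsilon
\qquad\text{whenever }i_0\notin I .
\end{equation}

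To bound $\omega_n$, write $Q_IY^I=-Q_Iv\,\ind\{\chi=-\}+G'$. The vector $G'$
is within $2mt\sqrt p$ of $Q_I\mu\,\PP(\chi=+\mid X[I])$. So
$\E\|G'\|^2\le C\rho$ for small $t$. The observations with $\chi=-$ come
first in the order, so their indicator changes at most twice around the
cycle. Hence $\omega_n(I)\le C(1/n+\rho)\le Cb$.

Let $P_*$ be the law of $X$ when all tags are uniform on $\{1,\dots,2m\}$,
whatever the state. It does not depend on $i_0$. Choose $i_0$ such that
$P_*^n(i_0\in\check I)\le d/p\le1/4$. Compare $P_*^n$ with the law of the
sample when $\mathcal A$ is first drawn uniformly at random.

Under both laws, the states, the vectors $B$ and the tags in the other
coordinates have the same joint distribution. Condition on all of these. The
observed tags in coordinate $i_0$ are distinct except with probability at
most $n^2/m$. Given that they are distinct, they are uniform over tuples of
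distinct values, because both laws are invariant under permutations of
$\{1,\dots,2m\}$. So the total variation distance between the two laws is at
most $2n^2/m=1/4$.

It follows that $\PP(i_0\in\check I)\le1/2$ for some $\mathcal A$. For this
law, \eqref{e:sep2} applies to $\check I$ with probability at least $1/2$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Abdalla and Zhivotovskiy(2022)]{AZ22}
Abdalla, P. and Zhivotovskiy, N. (2022). Covariance estimation: optimal
dimension-free guarantees for adversarial corruption and heavy tails.
arXiv:2205.08494.

\bibitem[Azadkia(2019)]{A19}
Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor
regression. arXiv:1909.05495.

\bibitem[Azadkia and Chatterjee(2021)]{AC21}
Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional
dependence. \emph{Ann. Statist.} \textbf{49}, 3070--3102.

\bibitem[Boucheron, Lugosi and Massart(2003)]{BLM03}
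Boucheron, S., Lugosi, G. and Massart, P. (2003). Concentration inequalities
using the entropy method. \emph{Ann. Probab.} \textbf{31}, 1583--1614.

\bibitem[Catoni and Giulini(2017)]{CG17}
Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for
matrices, vectors, and linear least squares regression. arXiv:1712.02747.

\bibitem[Chatterjee, Niu and Bhattacharya(2026)]{CNB26}
Chatterjee, A., Niu, Z. and Bhattacharya, B. B. (2026). Conditional mean
independence, global sensitivity analysis, and variable screening using
nearest neighbor graphs. arXiv:2607.04692.

\bibitem[Chatterjee(2022)]{C22}
Chatterjee, S. (2022). A survey of some recent developments in measures of
association. arXiv:2211.04702.

\bibitem[Devroye et~al.(1994)]{DGKL94}
Devroye, L., Gy\"orfi, L., Krzy\.zak, A. and Lugosi, G. (1994). On the strong
universal consistency of nearest neighbor regression function estimates.
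\emph{Ann. Statist.} \textbf{22}, 1371--1385.

\bibitem[Fraiman, Gimenez and Svarc(2016)]{FGS16}
Fraiman, R., Gimenez, Y. and Svarc, M. (2016). Feature selection for
functional data. \emph{J. Multivariate Anal.} \textbf{146}, 191--208.

\bibitem[Fraiman, Justel and Svarc(2008)]{FJS08}
Fraiman, R., Justel, A. and Svarc, M. (2008). Selection of variables for
cluster analysis and classification rules. \emph{J. Amer. Statist. Assoc.}
\textbf{103}, 1294--1303.

\bibitem[Gimenez and Giussani(2013)]{GG13}
Gimenez, Y. and Giussani, G. (2013). Searching for the core variables in
principal components analysis. arXiv:1308.6626.

\bibitem[Hsing and Carroll(1992)]{HC92}
Hsing, T. and Carroll, R. J. (1992). An asymptotic theory for sliced inverse
regression. \emph{Ann. Statist.} \textbf{20}, 1040--1061.

\bibitem[Kanagawa(2024)]{K24}
Kanagawa, M. (2024). Fast computation of leave-one-out cross-validation for
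$k$-NN regression. arXiv:2405.04919.

\bibitem[Li(1984)]{L84}
Li, K.-C. (1984). Consistency for cross-validated nearest neighbor estimates
in nonparametric regression. \emph{Ann. Statist.} \textbf{12}, 230--240.

\bibitem[McCabe(1984)]{M84}
McCabe, G. P. (1984). Principal variables. \emph{Technometrics} \textbf{26},
137--144.

\bibitem[R\"uschendorf(2009)]{R09}
R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem,
and the empirical copula process. \emph{J. Statist. Plann. Inference}
\textbf{139}, 3921--3927.

\bibitem[Stone(1977)]{S77}
Stone, C. J. (1977). Consistent nonparametric regression.
\emph{Ann. Statist.} \textbf{5}, 595--620.

\bibitem[Tan et~al.(2018)]{T18}
Tan, K. M., Wang, Z., Zhang, T., Liu, H. and Cook, R. D. (2018). A convex
formulation for high-dimensional sparse sliced inverse regression.
arXiv:1809.06024.

\bibitem[Yu, Wang and Samworth(2015)]{YWS15}
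Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the
Davis--Kahan theorem for statisticians. \emph{Biometrika} \textbf{102},
315--323.

\bibitem[Zou, Hastie and Tibshirani(2006)]{ZHT06}
Zou, H., Hastie, T. and Tibshirani, R. (2006). Sparse principal component
analysis. \emph{J. Comput. Graph. Statist.} \textbf{15}, 265--286.

\end{thebibliography}
\end{document}
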